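# The Normalizer Is a Step Size: A Short Convergence Proof for Partial AUC Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Zhu, Li, Wang, Wu and Yang (2022) for SOTA-s, a stochastic algorithm for two-way partial AUC maximization. The existing proof treats the objective as a three-level composition and controls three coupled estimation errors. We show that only one of them needs to be tracked. The outer estimator acts as a bounded positive step-size factor, so it does not have to be accurate, and the momentum is handled by a telescoping sum. The proof is self-contained and gives the full iteration complexity, including the speed-up in both mini-batch sizes, for a wider range of parameters. It also proves the corresponding theorem for one-way partial AUC.

## 1. Introduction

The area under the ROC curve (AUC) measures how well a score function ranks positive examples above negative ones. Partial AUC keeps only part of this area. One-way partial AUC (OPAUC) limits the false positive rate, and two-way partial AUC (TPAUC) also requires a minimum true positive rate.

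Zhu et al. (2022) derived smooth surrogates of both measures from KL-regularized distributionally robust optimization (DRO), and proposed the algorithms SOPA-s and SOTA-s to minimize them. Their Theorem 5, which we take as their main theorem, states that SOTA-s finds an $\epsilon$-stationary point of the TPAUC surrogate in

$$
T=O\left(\frac{1}{\min(B_+,B_-)\,\epsilon^4}+\frac{n_+}{B_+B_-\,\epsilon^4}\right) \tag{1}
$$

iterations. Here $n_+$ is the number of positive examples and $B_+,B_-$ are the mini-batch sizes. Their Theorem 4 is the same bound for SOPA-s.

SOTA-s maintains three moving averages: $\mathbf u$ for the inner functions, $v$ for a normalizer, and $\mathbf m$ for the gradient. The existing proof shows that each is close to its target. This takes three coupled error recursions, one of which is imported from another paper, and a cancellation of the increments of $\mathbf u$ between them.

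Our proof establishes less along the way and reaches the same conclusion. The contributions are as follows.

- We remove the outer level from the analysis. The outer function is a logarithm, so $v$ only multiplies the search direction by a positive scalar. We never compare $v$ with its target.
- We do not estimate the error of $\mathbf m$ either. A telescoping inequality and a second-moment bound suffice. The one remaining tracking recursion is scalar and needs no cancellation.
- We obtain (1) for both algorithms from one argument. The step size no longer has to be bounded by the averaging rate of $v$, which may even be zero.

## 2. Related Work

In this section, we review the closest analyses and the ideas that we borrow.

Moving averages of inner function values were analyzed by Wang, Fang and Liu (2017) and combined with gradient momentum by Ghadimi et al. (2020). Qi et al. (2021) updated only the sampled coordinates. Wang and Yang (2022) proved (1) for the resulting two-level problem, and Zhu et al. (2022) extended that proof to three levels. The extension consists of their Lemmas 8–11 together with Lemma 2 of Wang and Yang.

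We know of no other proof for SOTA-s. Later analyses of related algorithms, such as Chen et al. (2025) and Jiang et al. (2026b), still bound an estimation error for each inner level and another for the gradient. Our Lemma 2 rests on the usual block tracking recursion, which is not new (Wang and Yang, 2022, Lemma 2; Jiang et al., 2026a, Lemma 1). We prove the form that we need. Measuring the error before the update keeps the increments of $\mathbf u$ out of the argument.

Three further devices come from work on adaptive gradient methods. Guo et al. (2021) use only upper and lower bounds on an adaptive scaling factor. Ward et al. (2019) and Défossez et al. (2022) replace a denominator that depends on the current sample with one that does not. Alacaoglu et al. (2020, Lemma 1) solve the momentum recursion for the stochastic gradient and then telescope, and our Lemma 3 is a variant of their argument. It is also folklore that an outer logarithm does not change the stationary points. What we add is the observation that these ideas make two of the three error recursions for SOTA-s unnecessary, with no loss in (1).

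Zhu et al. (2022) also study non-smooth objectives based on conditional value-at-risk, using different algorithms (their Theorems 3 and 6). We do not treat those results.

## 3. Preliminaries

Let $i$ index $n_+$ positive examples $\mathbf x_i$, and let $j$ index $n_-$ negative examples $\mathbf x_j$. Let $h(\mathbf w;\mathbf x)$ be a score function with parameter $\mathbf w\in\mathbb R^d$, and let $\ell$ be a surrogate loss. A function is called smooth if its gradient is Lipschitz continuous.

**The TPAUC objective.** Fix $\lambda,\lambda'>0$ and put $r=\lambda/\lambda'$. Define

$$
g_{ij}(\mathbf w)=\exp\left(\frac{\ell(h(\mathbf w;\mathbf x_i)-h(\mathbf w;\mathbf x_j))}{\lambda}\right),\qquad g_i=\frac1{n_-}\sum_j g_{ij}.
$$

The objective of SOTA-s is

$$
F(\mathbf w)=\lambda'\log\Big(\frac1{n_+}\sum_i g_i(\mathbf w)^{r}\Big).
$$

**The two-level potential.** We will measure progress by

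$$
H(\mathbf w)=\frac1{n_+}\sum_i f(g_i(\mathbf w)),\qquad f(u)=\lambda' u^{r}.
$$

Since $F=\lambda'\log(H/\lambda')$, we have $\nabla F=\lambda'\nabla H/H$.

## 4. Convergence for TPAUC Maximization

### 4.1. Optimization Algorithm

**Algorithm 1: SOTA-s (Zhu et al., 2022).** Choose $\mathbf w_1$ and set $\mathbf m_0=0$. Initialize $v_0$ and all $u_0^i=u_0$ at positive constants, for example $1$. For $t=1,\dots,T$:

1. Independently draw uniform subsets $\mathcal B_+$ and $\mathcal B_-$ of the positive and negative indices, of sizes $B_+$ and $B_-$.
2. For $i\in\mathcal B_+$, set $u_t^i=(1-\gamma_0)u_{t-1}^i+\frac{\gamma_0}{B_-}\sum_{j\in\mathcal B_-}g_{ij}(\mathbf w_t)$. For the other $i$, set $u_t^i=u_{t-1}^i$.
3. Set $v_t=(1-\gamma_1)v_{t-1}+\frac{\gamma_1}{B_+}\sum_{i\in\mathcal B_+}(u_{t-1}^i)^r$.
4. Set $G_t=D_t/v_t$, where $D_t=\frac1{B_+B_-}\sum_{i\in\mathcal B_+}\sum_{j\in\mathcal B_-}f'(u_{t-1}^i)\nabla g_{ij}(\mathbf w_t)$.
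5. Set $\mathbf m_t=(1-\gamma_2)\mathbf m_{t-1}+\gamma_2G_t$ and $\mathbf w_{t+1}=\mathbf w_t-\eta\mathbf m_t$.

**Remark:** This is Algorithm 3 of Zhu et al. with the momentum update, which is the version that they analyze. Expanding $f'(u)\nabla g_{ij}/v_t$ gives their pairwise weights $p_{ij}$. We have corrected two slips in the printed pseudocode. Its update of $\mathbf u$ omits the exponential that the accompanying text and proof require. Its initialization $u_0=v_0=0$ gives $v_1=0$, and hence a division by zero.

### 4.2. Convergence Analysis

We work under Assumption 2 of Zhu et al. (2022).

**Assumption 1.** *Uniformly over the examples, $h(\cdot;\mathbf x)$ is bounded, Lipschitz continuous and smooth. The loss $\ell$ is smooth, with derivative bounded on bounded sets.*

Throughout, constants may depend on $\ell,\lambda,\lambda',u_0,v_0$ and the bounds in Assumption 1. They do not depend on $n_\pm,B_\pm,\gamma_0,\gamma_1,\gamma_2,\eta,T$ or $\epsilon$. Let $B=\min(B_+,B_-)$, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the algorithm.

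**Theorem 1.** *Under Assumption 1 there are constants $c,C_0>0$ with the following property. If $\gamma_0,\gamma_2\in(0,1]$, $\gamma_1\in[0,1]$ and $0<\eta\le c\min\{\gamma_0B_+/n_+,\gamma_2\}$, then Algorithm 1 satisfies*

$$
\mathrm E\|\nabla F(\mathbf w_\tau)\|^2\le C_0\left(\frac1{\eta T}+\frac{\gamma_0}{B_-}+\frac{\gamma_1^2}{B_+}+\frac{\gamma_2}{B}\right). \tag{2}
$$

*In particular, put $\kappa=1/(4C_0)$ and suppose that the parameters are*

$$
\gamma_0=\kappa B_-\epsilon^2,\quad \gamma_1=\kappa B_+\epsilon^2,\quad \gamma_2=\kappa B\epsilon^2,\quad \eta=c\min\{\gamma_0B_+/n_+,\gamma_1,\gamma_2\}.
$$

*Then $\mathrm E\|\nabla F(\mathbf w_\tau)\|^2\le\epsilon^2$ after the number of iterations in (1).*

**Remark:** The second assertion is Theorem 5 of Zhu et al. As in that theorem, the prescribed averaging weights are understood to be at most $1$. For larger batches one can cap them at $1$, and (2) then gives (1) with an additional term $n_+/(B_+\epsilon^2)$.

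**Remark:** The bound (2) does not require $\eta=O(\gamma_1)$. With $\eta=c\min\{\gamma_0B_+/n_+,\gamma_2\}$, every $\gamma_1\in[0,1]$ with $\gamma_1^2\le\kappa B_+\epsilon^2$ gives the same complexity. This includes $\gamma_1=0$, where $v_t$ never moves. The argument uses the fact that the derivative of the logarithm is positive and bounded away from zero on the relevant range. The auxiliary lemmas of Zhu et al. are written for a general smooth outer function. Their theorem does not need that generality, and we do not claim it.

## 5. Convergence for OPAUC Maximization

The OPAUC objective of Zhu et al. is $F_{\rm op}=\frac{\lambda}{n_+}\sum_i\log g_i$. Their algorithm SOPA-s, again with a positive initialization of $\mathbf u$, is Algorithm 1 with $f(u)=\lambda\log u$, $v_0=1$ and $\gamma_1=0$. We continue to call its momentum parameter $\gamma_2$. The next statement contains their Theorem 4.

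**Theorem 2.** *Under Assumption 1 and the conditions on $\gamma_0,\gamma_2,\eta$ in Theorem 1, SOPA-s satisfies (2) with $F_{\rm op}$ in place of $F$ and $\gamma_1=0$. The choices $\gamma_0=\kappa B_-\epsilon^2$, $\gamma_2=\kappa B\epsilon^2$ and $\eta=c\min\{\gamma_0B_+/n_+,\gamma_2\}$ give $\mathrm E\|\nabla F_{\rm op}(\mathbf w_\tau)\|^2\le\epsilon^2$ after the number of iterations in (1).*

Both theorems are proved in Appendix A.

## 6. Conclusions

We have shown that SOTA-s can be analyzed as a two-level momentum method whose search direction is rescaled by a bounded positive factor. Only the inner estimator has to be accurate. One tracking recursion then gives the convergence guarantees for both smooth partial AUC objectives, with the full mini-batch speed-up.

## A. Proofs

We write $P\lesssim Q$ if $P\le CQ$ for a constant $C$. Let $\mathrm E_t$ denote expectation conditional on the batches drawn before iteration $t$, and let $\mathrm{Var}_tA=\mathrm E_t\|A-\mathrm E_tA\|^2$. We begin with two elementary facts.

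**Boundedness.** By Assumption 1, the score differences lie in a fixed compact interval. By the chain rule, the $g_{ij}$ therefore have bounded Lipschitz gradients and take values in a fixed compact interval $I\subset(0,\infty)$. Enlarge $I$ to contain $u_0$. Since $f'$ is Lipschitz on $I$, the function $H$ is bounded, Lipschitz and $L$-smooth for a constant $L$.

The moving averages are convex combinations. Hence $u_t^i\in I$ and $1/V\le v_t\le V$ for a constant $V$. It follows that $\|D_t\|,\|G_t\|,\|\mathbf m_t\|\lesssim1$.

**Sampling.** Take a finite family of vectors of norm at most $M$. The average over a uniform subset of size $k$ is unbiased and has variance at most $M^2/k$, because distinct draws without replacement have non-positive covariance.

Now define

$$
\nu_t=\mathrm E_tv_t\in[1/V,V],\qquad 
\mathbf b_t=\mathrm E_tG_t-\frac{\nabla H(\mathbf w_t)}{\nu_t},\qquad 
e_t=\frac1{n_+}\sum_i\big(u_{t-1}^i-g_i(\mathbf w_t)\big)^2 .
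$$

The bias $\mathbf b_t$ is measured against whichever positive multiple of $\nabla H$ the algorithm is currently using. This is why the accuracy of $v_t$ never enters. We will bound the following three averages in terms of one another:

$$
X=\frac1T\sum_{t=1}^T\mathrm E\|\nabla H(\mathbf w_t)\|^2,\qquad 
Y=\frac1T\sum_{t=1}^T\mathrm E\|\mathbf m_t\|^2,\qquad 
Z=\frac1T\sum_{t=1}^T\mathrm E\|\mathbf b_t\|^2 .
$$

**Lemma 1.** *We have $\|\mathbf b_t\|^2\lesssim e_t+\gamma_1^2/B_+$ and $\mathrm{Var}_tG_t\lesssim1/B$.*

*Proof.* Write $G_t=D_t/\nu_t+R_t$ with $R_t=(1/v_t-1/\nu_t)D_t$. Then

$$
\mathrm E_t\|R_t\|^2\lesssim\mathrm{Var}_tv_t\lesssim\gamma_1^2/B_+ .
$$

Since $f'$ is Lipschitz on $I$ and the $\nabla g_i$ are bounded, the first claim follows from Jensen's inequality and the identity

$$
\mathbf b_t=\frac1{\nu_tn_+}\sum_i\big(f'(u_{t-1}^i)-f'(g_i(\mathbf w_t))\big)\nabla g_i(\mathbf w_t)+\mathrm E_tR_t .
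$$

Given the past and $\mathcal B_+$, the vector $D_t$ is an average of bounded vectors over $\mathcal B_-$. Its conditional mean is in turn an average of bounded vectors over $\mathcal B_+$. The law of total variance gives $\mathrm{Var}_tD_t\lesssim1/B_-+1/B_+$. Thus $\mathrm{Var}_tG_t\lesssim\mathrm{Var}_tD_t+\mathrm E_t\|R_t\|^2\lesssim1/B$. ∎

**Lemma 2.** *With $a=\gamma_0B_+/n_+$, we have*

$$
Z\lesssim\frac{\eta^2}{a^2}Y+\frac1{aT}+\frac{\gamma_0}{B_-}+\frac{\gamma_1^2}{B_+}.
$$

*Proof.* Fix $i$ and let $s=u_{t-1}^i-g_i(\mathbf w_t)$. If $i\notin\mathcal B_+$, then $u_t^i-g_i(\mathbf w_t)=s$. Otherwise this difference is $(1-\gamma_0)s+\gamma_0\xi$, where $\xi$ is the sampling error over $\mathcal B_-$. Given the past, $\xi$ is independent of $\mathcal B_+$, has mean zero and has variance $\lesssim1/B_-$. Since $i\in\mathcal B_+$ with probability $B_+/n_+$ and $(1-\gamma_0)^2\le1-\gamma_0$,

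$$
\mathrm E_t\big(u_t^i-g_i(\mathbf w_t)\big)^2\le(1-a)s^2+Ca\gamma_0/B_- .
$$

We also have $|g_i(\mathbf w_t)-g_i(\mathbf w_{t+1})|\lesssim\eta\|\mathbf m_t\|$. Combine these bounds using $(x+y)^2\le(1+a/2)x^2+(1+2/a)y^2$, and average over $i$. Since $a\le1$, we get

$$
\mathrm Ee_{t+1}\le\Big(1-\frac a2\Big)\mathrm Ee_t+C'\Big(\frac{a\gamma_0}{B_-}+\frac{\eta^2}{a}\mathrm E\|\mathbf m_t\|^2\Big).
$$

Sum over $t$, use $e_1\lesssim1$, and divide by $aT/2$. This bounds $\frac1T\sum_t\mathrm Ee_t$, and Lemma 1 gives the claim. ∎

**Lemma 3.** *If $\eta\le\gamma_2$, then*

$$
Y\lesssim X+Z+\frac{\gamma_2}{B}\qquad\text{and}\qquad X\lesssim Z+\frac{\eta}{\gamma_2}Y+\frac1{\eta T}.
$$

*Proof.* Separating mean and variance and using the convexity of $\|\cdot\|^2$, we have

$$
\mathrm E_t\|\mathbf m_t\|^2\le(1-\gamma_2)\|\mathbf m_{t-1}\|^2+\gamma_2\big\|\nabla H(\mathbf w_t)/\nu_t+\mathbf b_t\big\|^2+\gamma_2^2\,\mathrm{Var}_tG_t .
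$$

Take expectations, sum over $t$, and divide by $\gamma_2T$. Since $\mathbf m_0=0$, Lemma 1 gives the first claim.

For the second claim, put $\mathbf w_0=\mathbf w_1$ and $H_t=H(\mathbf w_t)$. Step 5 of the algorithm can be written as

$$
\eta\gamma_2G_t=(\mathbf w_t-\mathbf w_{t+1})+(1-\gamma_2)(\mathbf w_t-\mathbf w_{t-1}).
$$

Smoothness gives $\langle\nabla H(\mathbf w_t),\mathbf w_t-\mathbf w\rangle\le H_t-H(\mathbf w)+\frac L2\|\mathbf w_t-\mathbf w\|^2$ for every $\mathbf w$. Apply this with $\mathbf w=\mathbf w_{t+1}$ and with $\mathbf w=\mathbf w_{t-1}$, and sum over $t$. The function values telescope:

$$
\eta\gamma_2\sum_{t=1}^T\langle\nabla H(\mathbf w_t),G_t\rangle\le\gamma_2(H_1-H_T)+(H_T-H_{T+1})+L\eta^2\sum_{t=1}^T\|\mathbf m_t\|^2 . \tag{3}
$$

As $H$ is bounded and Lipschitz, the first two terms on the right are $\lesssim\gamma_2+\eta\le2\gamma_2$. On the left, $\nu_t\le V$ and Young's inequality give

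$$
\mathrm E_t\langle\nabla H(\mathbf w_t),G_t\rangle=\frac{\|\nabla H(\mathbf w_t)\|^2}{\nu_t}+\langle\nabla H(\mathbf w_t),\mathbf b_t\rangle\ge\frac{\|\nabla H(\mathbf w_t)\|^2}{2V}-\frac V2\|\mathbf b_t\|^2 .
$$

Taking expectations in (3) and dividing by $\eta\gamma_2T$ proves the second claim. ∎

### A.1. Proof of Theorem 1

Let $\delta$ be the sum in parentheses in (2). Suppose that $\eta\le c\min\{a,\gamma_2\}$, where $c\le1$ is still to be chosen. Then $1/(aT)\le1/(\eta T)$, and Lemmas 2 and 3 give

$$
Z\lesssim cY+\delta,\qquad X\lesssim Z+cY+\delta,\qquad Y\lesssim X+Z+\delta,
$$

with constants independent of $c$. The first two inequalities give $X+Z\lesssim cY+\delta$. Substituting the third, we obtain

$$
X+Z\le K\big(c(X+Z)+\delta\big)
$$

for a constant $K\ge1$ independent of $c$. All terms are finite, so the choice $c=1/(2K)$ yields $X\le2K\delta$. Since $H\ge\lambda'(\min I)^r$, we have $\|\nabla F\|=\lambda'\|\nabla H\|/H\lesssim\|\nabla H\|$. This proves (2).

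For the stated parameters, take $T=\lceil1/(\kappa\eta\epsilon^2)\rceil$. Since $\gamma_1^2\le\gamma_1$, each of the four terms of $\delta$ is at most $\kappa\epsilon^2$. The right side of (2) is therefore at most $\epsilon^2$. Finally, $\gamma_1\ge\gamma_2$ implies

$$
\frac1\eta\le\frac1{c\kappa\epsilon^2}\Big(\frac1B+\frac{n_+}{B_+B_-}\Big),
$$

which gives (1). ∎

### A.2. Proof of Theorem 2

The only property of $f$ used to prove $X\le2K\delta$ is that $f'$ is Lipschitz on $I$. This holds for $f(u)=\lambda\log u$, and in that case $H=F_{\rm op}$. Taking $v_0=1$ and $\gamma_1=0$ gives (2) for SOPA-s. The same choice of $T$ gives (1). ∎
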